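# Column subset selection with the fewest columns that the leverage scores allow

Claude

*Autonomous unpublished manuscript*

## Summary

Deterministic column subset selection (DCSS) reduces a data matrix to its columns of largest rank-$k$ leverage score. McCurdy, Ntranos and Pachter (2017) proved that this preserves the leading rank-$k$ part of the matrix within a factor $1-\epsilon$. However, DCSS can keep almost every column. Spectral sparsifiers rescale columns and keep only $O(k/\epsilon^2)$, but that guarantee ignores decay in the scores. For every sequence of leverage scores, we determine up to absolute constants how many columns the spectral bound requires in the worst case, both with and without rescaling. A deterministic polynomial-time algorithm attains these counts and never keeps more columns than DCSS. For power-law scores, we also find the optimal trade-off between the number of columns and the largest rescaling factor. The optimal count can be polynomially smaller than all of the earlier guarantees.

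*Key words*: Column subset selection; Leverage scores; Lower bounds; Power-law decay; Spectral sparsification.

## 1. Introduction

In single-cell RNA sequencing and similar experiments, the features far outnumber the samples. Selecting a few features, possibly with a change of scale for each, keeps the data sparse, non-negative and interpretable. The selection is useful if it also retains the leading spectral structure of the data.

Let $A\in\mathbb R^{n\times d}$ have columns $\mathbf a_i$ and rank at least $k$, and let $A_k=U_k\Sigma_kV_k^T$ be its rank-$k$ SVD approximation. The rank-$k$ subspace leverage scores are

$$\tau_i=\|\mathbf v_i\|^2,\qquad\text{where }\ \mathbf v_i=\Sigma_k^{-1}U_k^T\mathbf a_i,\quad \sum_i\mathbf v_i\mathbf v_i^T=I.\tag{1.1}$$

We order the columns so that $1\ge\tau_1\ge\dots\ge\tau_d\ge0$. Any such sequence with sum $k$ is a *profile*, and its tail sums are $t_s=\sum_{i>s}\tau_i$. Throughout, $0<\epsilon<1$.

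The DCSS algorithm of Papailiopoulos, Kyrillidis and Boutsidis (2014) forms $C$ from the first $D_\epsilon=\min\{s\ge k:t_s<\epsilon\}$ columns. The main theorem of McCurdy, Ntranos and Pachter (2017) is that this matrix satisfies

$$(1-\epsilon)A_kA_k^T\preceq U_kU_k^TCC^TU_kU_k^T\preceq A_kA_k^T.\tag{1.2}$$

They compare $D_\epsilon$ with the number of rescaled columns used by random sampling, which is of order $k\log k/\epsilon^2$. This note asks how many columns Bound 1.2 actually requires for a given profile.

Several upper bounds are known when rescaling is allowed. Carathéodory's theorem gives $k(k+1)/2$ columns, and Batson, Spielman and Srivastava (2012) give $O(k/\epsilon^2)$. Cohen, Nelson and Woodruff (2016) approximate a sum $T$ of positive rank-one matrices to additive error $\epsilon<\|T\|/2$ with $O(\|T\|\operatorname{tr}T/\epsilon^2)$ terms. Their theorem can be applied to the low-scoring columns while the others are kept, as high-scoring columns are in Cohen *et al.* (2015). Later work adds linear side constraints (Lau, Wang and Zhou, 2024; Friedland, 2026) or uses an effective dimension (Chkifa *et al.*, 2026). McCurdy (2018) extends the DCSS stopping rule to ridge leverage scores. To our knowledge, the optimal count for a prescribed profile has not been determined.

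We give an algorithm with the guarantee of Bound 1.2 (Theorem 2.1), and we match its column count with hard matrices having *exactly* the prescribed leverage scores (Theorem 2.2). Rescaling is essential to the improvement: for $\epsilon\le1/4$, no unscaled method beats DCSS by more than a factor of nine in the worst case, whatever the profile. We then evaluate the optimal count in two cases. For example, with quadratic decay and $\epsilon=1/k$, DCSS keeps order $k^3$ columns, the best of the bounds above is $k^2$, and the optimum is $k^{7/4}$.

## 2. Methods

A *selection* is a vector of weights $w_i\ge0$, and its matrix $C$ has the columns $\sqrt{w_i}\,\mathbf a_i$ with $w_i>0$. Bound 1.2 is then equivalent to

$$(1-\epsilon)I\preceq\sum_iw_i\mathbf v_i\mathbf v_i^T\preceq I.\tag{2.3}$$

For a weight cap $W\in[1,\infty]$, let $M_W(\tau,\epsilon)$ be the least $m$ such that every matrix with profile $\tau$ has a selection of at most $m$ columns, with all $w_i\le W$, that satisfies Bound 1.2. Considering ranks gives $M_W\ge k$. The theorem of McCurdy, Ntranos and Pachter (2017) gives $M_1\le D_\epsilon$.

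### 2.1 *The thinned DCSS algorithm*

For $\lambda_1\ge\dots\ge\lambda_k\ge0$, with $\lambda_j=0$ for $j>k$, define

$$Q_\epsilon(\lambda)=\sum_{b=1}^k\ \min_{r=0,1,2,\dots}\left(r+\frac{\lambda_{r+1}\lambda_b}{\epsilon^2}\right).\tag{2.4}$$

For a positive semi-definite matrix $T$, $Q_\epsilon(T)$ is this function of its eigenvalues. The $b$th term describes a choice. We can spend $r$ linear constraints to remove the interaction of direction $b$ with the $r$ strongest directions, and pay the usual $\epsilon^{-2}$ rate only for what remains.

**Algorithm 1.** *The algorithm keeps the highest-scoring columns, discards the lowest-scoring ones, and thins those in between.*

1. *Choose $k$, $\epsilon$ and $W$. Compute and sort the leverage scores.*
2. *Let $D=D_{\epsilon/2}$. Set $w_i=1$ for $i\le D$ and $w_i=0$ otherwise.*
3. *Choose $s\in\{k,\dots,D\}$ to minimize $s+Q_\epsilon(T)$, where $T=\sum_{s<i\le D}\mathbf v_i\mathbf v_i^T$. If $s=D$, go to step 5.*
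4. *Let $\eta=\frac12\min(\epsilon,\|T\|)$. An index $i\in(s,D]$ is active if $0<w_i\le W/2$. While more than $4\cdot10^8\,Q_\eta(T)$ indices are active, multiply each active weight $w_i$ by $1+x_i$, with $\mathbf x$ constructed in Sec. 5.2.*
5. *Divide all weights by $1+\epsilon/4$. Return this selection or the DCSS selection at tolerance $\epsilon$, whichever has fewer columns.*

### 2.2 *New bounds on the number of columns*

For integers $u\ge0$, let $\Delta_u=\sum_{i\le k-u}(1-\tau_i)$, so that $\Delta_0=t_k$. Let $\mathcal L_s$ be the set of non-increasing $\lambda\in[0,1]^k$ with

$$\sum_{b>u}\lambda_b\le\min(t_s,\Delta_u)\qquad\text{for all }u\ge0.\tag{2.5}$$

The following number depends only on the profile and the tolerance:

$$N_\epsilon(\tau)=\min_{k\le s\le d}\Big(s+\max_{\lambda\in\mathcal L_s}Q_\epsilon(\lambda)\Big).\tag{2.6}$$

Closed forms are given in Sec. 3.

**THEOREM 2.1** There is an absolute constant $c_0$ such that, for every $A$ of rank at least $k$, Algorithm 1 selects at most

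$$\min\Big(D_\epsilon,\ c_0N_\epsilon(\tau)+2D_{\epsilon/2}/W\Big)\tag{2.7}$$

columns, with weights at most $W$. The matrix $C$ satisfies Bound 1.2 and

$$(1-\epsilon)\|A_k\|_F^2\le\|C\|_F^2\le\|A\|_F^2.\tag{2.8}$$

The algorithm is deterministic. The number of real arithmetic operations, square roots and symmetric eigendecompositions that it uses is polynomial in $n$, $d$ and $1/\epsilon$.

Bound 2.8 is the Frobenius bound of McCurdy, Ntranos and Pachter (2017), so both of their guarantees for DCSS are retained. For finite $W$, the cap also gives the unprojected inequality $CC^T\preceq W\,AA^T$.

**THEOREM 2.2** For every profile $\tau$:

(a) $M_\infty(\tau,\epsilon)\ge10^{-9}N_\epsilon(\tau)$.

(b) If $\epsilon\le1/4$, then $M_1(\tau,\epsilon)\ge D_\epsilon/9$.

(c) If $\epsilon\le1/300$, $t_k\ge12$, $s\ge200k$ and $t_s\ge3600\epsilon$, then $M_W(\tau,\epsilon)\ge\epsilon/(W\tau_s)$.

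Writing $\asymp$ for equality up to constant factors, the two theorems give, for every profile,

$$M_\infty(\tau,\epsilon)\asymp N_\epsilon(\tau)\quad(\epsilon<1),\qquad M_1(\tau,\epsilon)\asymp D_\epsilon\quad(\epsilon\le1/4).\tag{2.9}$$

The difficulty in part (a) is that high-scoring columns may be rescaled too. If their vectors $\mathbf v_i$ include an orthogonal basis, then $k$ columns suffice, whatever the others are. A hard matrix must therefore control every column while meeting all $d$ prescribed scores. The proofs are in Secs. 5.2–5.4.

## 3. Results

We evaluate the optimal count for two families of profiles. The proofs are in Sec. 5.5.

### 3.1 *Profiles not dominated by their first $k$ columns*

**COROLLARY 3.1** Let $\theta=\max(\epsilon^2,\epsilon/\sqrt k)$ and

$$H_\epsilon(\tau)=\min\Big(k^2,\ \sum_{i=1}^d\min(1,\tau_i/\theta)\Big).\tag{3.10}$$

Every profile has $N_\epsilon(\tau)\le3H_\epsilon(\tau)$. If $t_k\ge\zeta k$ with $\zeta>0$, then also $N_\epsilon(\tau)\ge\zeta^2H_\epsilon(\tau)/7$.

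Thus Eqn. 3.10 is the optimal order whenever the first $k$ columns miss a fixed fraction of the total leverage. This includes every profile with $\tau_1\le1/2$.

### 3.2 *Power-law decay*

The earlier papers model decay by $\tau_i=\tau_1i^{-\alpha}$ with $\alpha>1$. Since $\tau_1\le1$, that model forces $k\le\alpha/(\alpha-1)$. To allow large ranks, we assume instead that

$$c'\min\big(1,(k/i)^\alpha\big)\le\tau_i\le c''\min\big(1,(k/i)^\alpha\big),\qquad i=1,\dots,d.\tag{3.11}$$

Constants in this subsection depend only on $\alpha>1$ and $c',c''>0$.

**COROLLARY 3.2** Assume Eqn. 3.11, with $k$ larger than a constant, $\epsilon\le1/300$ and $d\ge k(k/\epsilon)^{1/(\alpha-1)}$. For every $W\in[1,\infty]$,

$$M_W(\tau,\epsilon)\asymp k\cdot\min\Big(\epsilon^{-2/\alpha},\ (\sqrt k/\epsilon)^{1/\alpha},\ k\Big)+\frac kW\Big(\frac k\epsilon\Big)^{1/(\alpha-1)},\tag{3.12}$$

and Algorithm 1 attains this order.

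At $W=1$, the last term is the DCSS count. At $W=\infty$ there are three regimes:

- For $\epsilon\ge k^{-1/2}$, the upper bound also follows by applying Cohen, Nelson and Woodruff (2016) to the tail.
- For $\epsilon\le k^{1/2-\alpha}$, it also follows from Carathéodory's theorem.
- Between these values, the count $k(\sqrt k/\epsilon)^{1/\alpha}$ improves on both.

The lower bound shows that the count is optimal in all three regimes.

Table 1: Order of the guaranteed number of columns for $\alpha=2$ and $\epsilon=1/k$.

| Method | Columns |
|---|---|
| Random leverage score sampling | $k^3\log k$ |
| DCSS | $k^3$ |
| Batson, Spielman and Srivastava (2012) | $k^3$ |
| Carathéodory's theorem | $k^2$ |
| Top columns, with Cohen, Nelson and Woodruff (2016) on the tail | $k^2$ |
| Algorithm 1 with $W\ge k^{5/4}$ (optimal) | $k^{7/4}$ |

## 4. Discussion

In the worst case for each profile, DCSS is within a constant factor of the best unscaled selection, and thinning its output is within a constant factor of the best rescaled selection. Under power-law decay, a weight cap of $W$ saves a factor of order $W$ in columns, until the count reaches order $N_\epsilon(\tau)$.

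There are three limitations. Optimality is over all matrices with a given profile, so an individual matrix may need fewer columns. For intermediate $W$, we have shown that the bounds match only under power-law decay. Finally, the constants are large and unoptimized, and we make no claim about performance on experimental data.

## 5. Appendix

### 5.1 *Linear algebra background*

Eigenvalues are listed in non-increasing order, and $\|\cdot\|$ is the spectral norm. A list *majorizes* another if, after sorting and padding with zeros, its partial sums are at least as large and the totals agree. We use Weyl's inequality, the Courant–Fischer theorem, eigenvalue interlacing, and the following facts (Horn and Johnson, 2013; for F3, see Antezana *et al.*, 2007).

**F1.** Symmetric $k\times k$ matrices satisfy $\operatorname{tr}FG\ge\sum_j\lambda_j(F)\lambda_{k+1-j}(G)$.

**F2.** The eigenvalues of a symmetric matrix $F$ majorize its diagonal. Hence $\sum_{b>u}\lambda_b(F)\le\sum_{b>u}F_{bb}$, and $\sum_bg(\lambda_b(F))\le\sum_bg(F_{bb})$ for concave $g$.

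**F3** (Schur–Horn). If the eigenvalues of $F\succeq0$ majorize a non-negative list $(\sigma_i)$, then $F=\sum_i\mathbf v_i\mathbf v_i^T$ for some real vectors with $\|\mathbf v_i\|^2=\sigma_i$.

We also need some elementary properties of $Q$. It is non-decreasing in $\lambda$, and $Q_{\epsilon/c}\le c^2Q_\epsilon$ for $c\ge1$. Put

$$g(x)=\min_{r}\big(r+\lambda_{r+1}x/\epsilon^2\big),\qquad n_b=\#\{a:\lambda_a\lambda_b>a\epsilon^2\}.$$

Then $g$ is concave, $Q_\epsilon(\lambda)=\sum_bg(\lambda_b)$, and

$$n_b\le g(\lambda_b)\le2n_b+1.\tag{5.13}$$

Indeed, the indices counted by $n_b$ are $1,\dots,n_b$. If $r<n_b$, then $\lambda_{r+1}\lambda_b\ge\lambda_{n_b}\lambda_b>n_b\epsilon^2$, which gives the lower bound. Taking $r=n_b$ gives the upper bound.

Finally, $\Delta_u\ge\max(0,t_k-u)$. So a non-increasing $\lambda\in[0,1]^k$ with at most $t_k$ non-zero entries satisfies

$$\sum_{b>u}\lambda_b\le\Delta_u\qquad\text{for all }u\ge0.\tag{5.14}$$

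### 5.2 *Proof of Theorem 2.1*

Sparsification by repeated partial coloring is due to Reis and Rothvoss (2020). Our walk follows Lau, Wang and Zhou (2024), who build on Pesenti and Vladu (2023). Its barrier is a weighted form of the one in Batson, Spielman and Srivastava (2012), as in Cohen, Nelson and Woodruff (2016). Removing costly directions by linear constraints also appears in Bansal, Jiang and Meka (2023). We choose the barrier weights and the constraints to match Eqn. 2.4.

**LEMMA 5.1** Let $\mathbf u_1,\dots,\mathbf u_m\in\mathbb R^k$ be non-zero, and let $S=\sum_i\mathbf u_i\mathbf u_i^T$. Suppose that $q\ge\max(1,Q_\eta(S))$ and $m\ge64q$. Any subspace $\mathcal H\subseteq\mathbb R^m$ of codimension at most 3 contains a vector $\mathbf x\in[-1,1]^m$, with at least $m/4$ entries equal to $-1$, such that

$$\Big\|\sum_ix_i\mathbf u_i\mathbf u_i^T\Big\|\le384\,\eta\sqrt{q/m}.$$

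It can be found deterministically in time polynomial in $m$, $k$ and $\|S\|/\eta$.

*Proof.* Restrict to the range of $S$, which does not change $Q_\eta(S)$. Let $\lambda_b>0$ be the eigenvalues of $S$, and let $r_b$ attain the $b$th minimum in $Q_\eta(S)$. Set

$$\omega_b=\min_r\big(\eta^2r/\lambda_b+\lambda_{r+1}\big).$$

These numbers are positive and non-decreasing in $b$. Also $\omega_b\ge\lambda_{r_b+1}$ and $\sum_br_b\le q$.

Let $\Omega=\operatorname{diag}(\omega_b)$ in the eigenbasis of $S$. Put $B=S^{1/2}\Omega S^{1/2}/m$, $\sigma=\sqrt{\operatorname{tr}B}$ and $\beta=\sigma/256$. Then $\sigma^2=\eta^2Q_\eta(S)/m\le\eta^2q/m$.

*The invariant.* Write $X(\mathbf x)=\sum_ix_i\mathbf u_i\mathbf u_i^T$. We maintain $\mathbf x\in\mathcal H\cap[-1,1]^m$ and a number $L>\|X(\mathbf x)\|$ with

$$\operatorname{tr}\big[B\,(LI\mp X(\mathbf x))^{-1}\big]\le\beta\qquad\text{for both signs}.\tag{5.15}$$

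This holds initially with $\mathbf x=0$ and $L=256\sigma$. Let

$$h_0=\min\big(1,\omega_1/(2m\beta)\big),\qquad\delta=2^{14}\beta h_0^2/m.$$

While more than $m/2$ entries have $|x_i|<1$, we take the following step.

First increase $L$ by $\delta$. For each sign, let $R=(LI\mp X(\mathbf x))^{-1}$ at the new $L$, and let $Z=RBR$. The old resolvent exceeds $R$ by at least $\delta R^2$. So the trace in Eqn. 5.15 has fallen by at least $\delta\operatorname{tr}Z$.

*Choosing a direction.* For each sign, diagonalize

$$S^{1/2}ZS^{1/2}=\sum_az_a\mathbf e_a\mathbf e_a^T,\qquad S^{1/2}RS^{1/2}=\sum_b\rho_b\mathbf e'_b\mathbf e_b'^T,$$

with eigenvalues in non-increasing order. Put $\xi_{ia}=\mathbf e_a^TS^{-1/2}\mathbf u_i$ and $\xi'_{ib}=\mathbf e_b'^TS^{-1/2}\mathbf u_i$. Then $\sum_i\xi_{ia}^2=\sum_i\xi_{ib}'^2=1$, and

$$\operatorname{tr}\big[ZX(\mathbf y)RX(\mathbf y)\big]=\sum_{a,b}z_a\rho_bf_{ab}(\mathbf y)^2,\qquad f_{ab}(\mathbf y)=\sum_iy_i\xi_{ia}\xi'_{ib}.\tag{5.16}$$

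Let $P(\mathbf y)$ be the part of this sum with $a>r_b$. For such pairs $\lambda_a\le\omega_b$. So the $i$th diagonal entry of the positive semi-definite form $P$ is at most $\psi_i\chi_i$, where

$$\psi_i=\sum_a\frac{z_a}{\lambda_a}\xi_{ia}^2,\qquad\chi_i=\sum_b\omega_b\rho_b\xi_{ib}'^2.$$

Since $1/\lambda_a$ and $\omega_b$ are non-decreasing, F1 gives

$$\sum_i\psi_i=\sum_a\frac{z_a}{\lambda_a}\le\operatorname{tr}Z,\qquad\sum_i\chi_i=\sum_b\omega_b\rho_b\le m\operatorname{tr}BR\le m\beta.\tag{5.17}$$

Exclude each index with $|x_i|=1$. Also exclude each index with $\psi_i>32\operatorname{tr}Z/m$ or $\chi_i>32\beta$ for either sign; there are at most $m/8$ of these. At least $3m/8$ indices remain. On these coordinates, the sum over the two signs of the forms $P/\operatorname{tr}Z$ has trace at most $2^{11}\beta$.

Require $\mathbf y$ to be supported on these coordinates, to lie in $\mathcal H$, and to be orthogonal to $\mathbf x$. For each sign, also require $\operatorname{tr}ZX(\mathbf y)=0$, and $f_{ab}(\mathbf y)=0$ whenever $a\le r_b$. These are at most $2q+6\le m/8$ equations, so their solution space has dimension at least $m/4$. A unit eigenvector $\mathbf y$ for the least eigenvalue of the summed form on this space therefore satisfies

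$$\operatorname{tr}\big[ZX(\mathbf y)RX(\mathbf y)\big]=P(\mathbf y)\le2^{13}\beta\operatorname{tr}Z/m\qquad\text{for both signs}.$$

*Taking the step.* Move to $\mathbf x+h\mathbf y$, with $h\le h_0$ as large as the cube $[-1,1]^m$ allows. Since $-S\preceq X(\mathbf y)\preceq S$, Eqn. 5.17 gives

$$h\|R^{1/2}X(\mathbf y)R^{1/2}\|\le h\rho_1\le hm\beta/\omega_1\le1/2.$$

Thus $L>\|X(\mathbf x+h\mathbf y)\|$. For symmetric $Y$ with $\|Y\|\le1/2$, we have $(I-Y)^{-1}\preceq I+Y+2Y^2$. The linear term vanishes by the choice of $\mathbf y$, so the trace in Eqn. 5.15 rises by at most $2h^2P(\mathbf y)\le\delta\operatorname{tr}Z$. The invariant is preserved.

*Termination.* A step either increases $\|\mathbf x\|^2$ by $h_0^2$ or fixes a new entry at $\pm1$, and no step decreases $\|\mathbf x\|^2$. So there are at most $2m/h_0^2$ steps, and at the end $L\le256\sigma+2^{15}\beta=384\sigma$. At least $m/2$ entries are then $\pm1$, so $\mathbf x$ or $-\mathbf x$ is the required vector.

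For the running time, $\omega_1\ge\min(\lambda_1,\eta^2/\lambda_1)$ and $\sigma\le\min(\sqrt k\,\lambda_1,\eta)$. Hence $\beta/\omega_1\le\sqrt k+\lambda_1/\eta$, and $1/h_0$ is polynomially bounded. ∎

To repeat Lemma 5.1, we must keep $Q_\eta$ from growing. One linear constraint is enough.

**LEMMA 5.2** Let $T=\sum_b\lambda_b\mathbf p_b\mathbf p_b^T\succeq0$ be an eigendecomposition with $\lambda_1\ge2\eta$. Let $r_b$ attain the minima in $Q_\eta(T)$, and put $J=\sum_b\lambda_{r_b+1}\mathbf p_b\mathbf p_b^T$. If $T'\succeq0$, $\|T'-T\|\le\eta/2$ and $\operatorname{tr}JT'=\operatorname{tr}JT$, then $Q_\eta(T')\le10Q_\eta(T)$.

*Proof.* Use the notation of Eqn. 5.13 at tolerance $\eta$, with primes for $T'$. Let $K=\#\{a:\lambda'_a>\eta\}\ge1$ and $\tilde Q=\sum_b\min(K,g'(\lambda'_b))$.

Weyl's inequality gives $\lambda'_a\le2\lambda_a$ for $a\le K$. Considering separately $r<K$ and $r\ge K$ in the definition of $g$, we get $\min(K,g'(x))\le2g(x)$ for $x\ge0$. By F2,

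$$\tilde Q\le2\sum_bg(\mathbf p_b^TT'\mathbf p_b)\le2\Big(\sum_br_b+\frac{\operatorname{tr}JT'}{\eta^2}\Big)=2Q_\eta(T).$$

Now consider the pairs $(a,b)$ with $\lambda'_a\lambda'_b>a\eta^2$. By Eqn. 5.13, at most $\tilde Q$ of them have $a\le K$. If $a>K$, then $\lambda'_b>\eta$, so $b\le K<a$, and $(b,a)$ is also such a pair. Hence $\sum_bn'_b\le2\tilde Q$.

Eqn. 5.13 and $K\ge1$ also give $g'(\lambda'_b)\le2n'_b+\min(K,g'(\lambda'_b))$. Summing over $b$ yields $Q_\eta(T')\le5\tilde Q$. ∎

*Proof of Theorem 2.1.* We first bound the minimum in step 3. For $j\ge k$, let $\lambda$ be the spectrum of $T_j=\sum_{i>j}\mathbf v_i\mathbf v_i^T\preceq I$, whose trace is $t_j$. For $u<k$, the matrix $I-T_j$ dominates $\sum_{i\le k-u}\mathbf v_i\mathbf v_i^T$, which has rank at most $k-u$. Therefore

$$\sum_{u<b\le k}(1-\lambda_b)\ge\sum_{i\le k-u}\tau_i,$$

and so $\lambda\in\mathcal L_j$. If $j$ attains the minimum in Eqn. 2.6, the candidate $\min(j,D)$ in step 3 shows that $s+Q_\epsilon(T)\le N_\epsilon(\tau)$.

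Suppose that $s<D$. The vectors $\mathbf v_i$ with $s<i\le D$ are non-zero, by the minimality of $D$. Put $Q=Q_\eta(T)$. Since $\|T\|\ge2\eta$, we have $Q\ge1$. If $\eta=\epsilon/2$, then $Q\le4Q_\epsilon(T)$. If $\eta=\|T\|/2$, taking $r=0$ gives $Q\le4k$. In either case $Q\le4N_\epsilon(\tau)$.

Let $T'=\sum_{s<i\le D}w_i\mathbf v_i\mathbf v_i^T$ be the current sum. In each round of step 4, apply Lemma 5.1 to the active vectors $\sqrt{w_i}\,\mathbf v_i$, with $q=10Q$. Choose $\mathcal H$ so that the update preserves the three quantities

$$\operatorname{tr}JT',\qquad\sum_iw_i,\qquad\sum_iw_i\|\mathbf a_i\|^2.$$

As long as $\|T'-T\|\le\eta/2$, this choice of $q$ is valid by Lemma 5.2, because the active sum is at most $T'$.

Each round reduces the number of active indices by at least a quarter, and this number exceeds $4\cdot10^8Q$ when a round begins. The total error after any number of rounds is therefore at most

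$$384\,\eta\sqrt{\frac{10}{4\cdot10^8}}\cdot\frac1{1-\sqrt{3/4}}<\frac\eta2.$$

By induction, all rounds are valid, and the final error is at most $\epsilon/4$. There are $O(\log d)$ rounds and $\|T'\|/\eta\le2/\epsilon+1$, which gives the running time.

A round at most doubles an active weight, so no weight exceeds $W$. Before step 5 the weights sum to $D$, so at most $2D/W$ of them exceed $W/2$. The number of columns is thus at most $s+4\cdot10^8Q+2D/W$. If instead $s=D$, it is at most $N_\epsilon(\tau)$. This proves Bound 2.7.

Since $0\preceq T_D\preceq(\epsilon/2)I$, before step 5 we have

$$(1-3\epsilon/4)I\preceq\sum_iw_i\mathbf v_i\mathbf v_i^T\preceq(1+\epsilon/4)I.$$

Dividing by $1+\epsilon/4$ gives Eqn. 2.3. The DCSS selection also satisfies Eqn. 2.3, because the sum it omits has trace below $\epsilon$. The lower half of Bound 2.8 follows by taking traces in Bound 1.2. The upper half holds because thinning preserves $\sum_iw_i\|\mathbf a_i\|^2$. ∎

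### 5.3 *Proof of Theorem 2.2(a) and (c)*

We construct a matrix in which many entries of $AA^T$ each come from their own group of columns. Star-shaped families of rank-one matrices were used for discrepancy lower bounds by Dadush, Jiang and Reis (2022). Testing a sparsifier at a single vertex goes back to Batson, Spielman and Srivastava (2012). The additional work here is to realize an arbitrary profile exactly, without letting the other columns affect these entries.

**LEMMA 5.3** Let $k\ge12$, $m\ge1$, $200\max(k,m)\le s\le d$ and $\lambda\in\mathcal L_s$. Put $\mu_a=\lambda_{12a}$ and $\gamma=1/100$. Let $\mathcal E$ be a set of $m$ pairs $(a,b)$ with $\mu_a\mu_b>0$. Let $l_a$ count the pairs with first index $a$, and let $q_b$ count those with second index $b$.

Then there are a $k\times d$ matrix $A$ with profile $\tau$ and $\frac12I\preceq AA^T\preceq2I$, distinct coordinate vectors $\mathbf x_a,\mathbf y_b$, and disjoint sets $G_e\subseteq\{s-m+1,\dots,d\}$, such that each $e=(a,b)\in\mathcal E$ satisfies

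$$\mathbf x_a^TAA^T\mathbf y_b=\gamma\sqrt{\frac{\mu_a\mu_b}{l_aq_b}},\qquad(\mathbf x_a^T\mathbf a_i)(\mathbf y_b^T\mathbf a_i)=0\quad\text{for }i\notin G_e.\tag{5.18}$$

*Proof.* Let $k'=\lceil k/12\rceil$. Name the first $3k'$ coordinate vectors $\mathbf j_1,\mathbf x_1,\mathbf y_1,\mathbf j_2,\mathbf x_2,\mathbf y_2,\dots$, in that order. Call the other coordinates *free*. There are at least $k/2$ free coordinates.

*Step 1: the Gram matrix.* For $e=(a,b)$, put

$$\mathbf f_e=\sqrt{\frac{\gamma\mu_a}{l_a}}\,\mathbf x_a+\sqrt{\frac{\gamma\mu_b}{q_b}}\,\mathbf y_b,\qquad\Gamma=I+\sum_{(a,b)\in\mathcal E}\gamma\sqrt{\frac{\mu_a\mu_b}{l_aq_b}}\,(\mathbf x_a\mathbf y_b^T+\mathbf y_b\mathbf x_a^T).$$

For any vector $\mathbf z$, the arithmetic–geometric mean inequality gives

$$|\mathbf z^T(\Gamma-I)\mathbf z|\le\gamma\sum_{(a,b)\in\mathcal E}\Big(\frac{\mu_a}{l_a}(\mathbf z^T\mathbf x_a)^2+\frac{\mu_b}{q_b}(\mathbf z^T\mathbf y_b)^2\Big)\le\gamma\|\mathbf z\|^2.$$

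So $\frac12I\preceq\Gamma\preceq2I$. We will arrange that $AA^T=\Gamma$ and $\mathbf a_i^T\Gamma^{-1}\mathbf a_i=\tau_i$ for all $i$.

*Step 2: the groups.* Let $\nu_e=\mathbf f_e^T\Gamma^{-1}\mathbf f_e>0$. Then $\sum_e\nu_e\le4\gamma\sum_a\mu_a\le t_s$.

Starting at index $s-m+1$, assign consecutive indices to each $G_e$ in turn, stopping as soon as its scores total at least $\nu_e$. Write this total as $\nu_e+o_e$. The excess $o_e$ of the $j$th group is at most $\tau_{s-m+j}$. The scores available total $t_s+\sum_{j\le m}\tau_{s-m+j}$, so the indices do not run out. Since the scores decrease,

$$o_e\le\frac k{s-m}\le\gamma,\qquad\sum_eo_e\le\frac m{s-k}\,t_k\le\gamma t_k.$$

Distribute the pairs among $p=\lceil t_k/12\rceil\le k'$ bins, always using a bin with the least total excess so far. Each bin ends with excess at most $13\gamma$. For $e$ in bin $c$, set

$$\mathbf g_e=\mathbf f_e+\sqrt{o_e}\,\mathbf j_c,\qquad\mathbf a_i=\sqrt{\frac{\tau_i}{\nu_e+o_e}}\,\mathbf g_e\quad(i\in G_e).$$

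Since $\Gamma\mathbf j_c=\mathbf j_c$, these columns have $\mathbf a_i^T\Gamma^{-1}\mathbf a_i=\tau_i$.

Their outer products sum to $E=\sum_e\mathbf g_e\mathbf g_e^T$. Each $\mathbf g_e$ has at most three non-zero entries, so $E\preceq3\operatorname{diag}E\preceq39\gamma I$. The remainder $R=\Gamma-E$ therefore satisfies

$$R\succeq\tfrac12I,\qquad\mathbf x_a^TR\,\mathbf y_b=0\quad\text{for all }a,b.$$

*Step 3: the spectrum used by the groups.* We bound the sum of the diagonal entries of $E$ after position $u$.

If $\mathbf x_a$ or $\mathbf y_a$ lies after position $u$, then $12a>2u$. By Eqn. 2.5, these coordinates contribute at most $2\gamma\Delta_{2u}$ in total.

If a bin coordinate lies after position $u$, then $u\le3(p-1)<t_k/4$. Hence $\Delta_{2u}\ge t_k/2$, and the bins contribute at most $\gamma t_k\le2\gamma\Delta_{2u}$.

Let $F=I-R^{1/2}\Gamma^{-1}R^{1/2}\preceq I$. It has the eigenvalues of $\Gamma^{-1}E$, so $0\le\lambda_b(F)\le2\lambda_b(E)$. It vanishes on the free coordinates. By F2,

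$$\sum_{b>u}\lambda_b(F)\le8\gamma\Delta_{2u}.\tag{5.19}$$

*Step 4: splitting the remainder.* The subspaces $\mathcal X=R^{1/2}\operatorname{span}(\mathbf x_a)$ and $\mathcal Y=R^{1/2}\operatorname{span}(\mathbf y_b)$ are orthogonal to each other and to the free coordinates. Choose a free coordinate vector $\mathbf z$. Enlarge $\mathcal Y$ with other free coordinates to a subspace $\mathcal U_2$ of dimension $\lfloor k/2\rfloor-1$. Let $\mathcal U_1$ be the orthogonal complement of $\mathcal U_2$ and $\mathbf z$. It contains $\mathcal X$ and has dimension $\lceil k/2\rceil$.

Let $F_j$ be the compression of $F$ to $\mathcal U_j$. For $\mathbf y=\sum_bc_b\mathbf y_b$,

$$(R^{1/2}\mathbf y)^TF(R^{1/2}\mathbf y)=\mathbf y^T(E-E\Gamma^{-1}E)\mathbf y\le\gamma\sum_b\mu_bc_b^2.$$

Also $\|R^{1/2}\mathbf y\|^2\ge\frac12\sum_bc_b^2$, so the Courant–Fischer theorem gives $\lambda_b(F_2)\le2\gamma\mu_b$. Interlacing with Eqn. 5.19 bounds $F_1$, and Eqn. 2.5 bounds $F_2$:

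$$\sum_{b>u}\lambda_b(F_1)\le\tfrac12\Delta_{2u},\qquad\sum_{b>u}\lambda_b(F_2)\le2\gamma\Delta_{12u+11}\le\tfrac12\Delta_{2u+3}.\tag{5.20}$$

*Step 5: the remaining columns.* Put the indices $k,k-2,\dots$ in a set $S_1$ and the indices $k-1,k-3,\dots$ in a set $S_2$. Call an index $i>k$ *spare* if it lies in no group. We will divide the spare indices between the two sets. However this is done, the following holds:

(∗) For $j=1,2$ and $r\le\dim\mathcal U_j$, the $r$ largest scores in $S_j$ sum to at most the sum of the $r$ largest eigenvalues of $I-F_j$.

To see this, write $r=\dim\mathcal U_j-u$. The relevant indices are $k-2u,k-2u-2,\dots$ for $j=1$, and $k-2u-3,k-2u-5,\dots$ for $j=2$. Since $1-\tau_i$ is non-decreasing, its sums over these indices are at least $\frac12\Delta_{2u}$ and $\frac12\Delta_{2u+3}$ respectively. Now apply Eqn. 5.20.

Let $\pi=\sum_{i\in S_2}\tau_i-\operatorname{tr}(I-F_2)$. The scores outside the groups total

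$$k-\operatorname{tr}F=\operatorname{tr}(I-F_1)+\operatorname{tr}(I-F_2)+1.$$

If $S_2$ has no spare index, then $\pi\le1$ by (∗) for $j=2$. If it has all of them, then $\pi\ge1$ by (∗) for $j=1$. Moving one index changes $\pi$ by at most 1, so some division has $\pi\in[0,1]$. Fix this division.

With $P_j$ the orthogonal projection onto $\mathcal U_j$, define

$$\Pi_1=P_1+(1-\pi)\mathbf z\mathbf z^T,\qquad\Pi_2=P_2+\pi\mathbf z\mathbf z^T,\qquad R_j=R^{1/2}\Pi_jR^{1/2}.$$

The matrix $\Gamma^{-1/2}R_j\Gamma^{-1/2}$ has the same eigenvalues as $\Pi_j^{1/2}(I-F)\Pi_j^{1/2}$. Apart from zeros, these are the eigenvalues of $I-F_j$ and one more, equal to $1-\pi$ for $j=1$ and $\pi$ for $j=2$. Their total is $\sum_{i\in S_j}\tau_i$, so by (∗) they majorize the scores in $S_j$. By F3, there are columns $\mathbf a_i$, $i\in S_j$, with

$$\sum_{i\in S_j}\mathbf a_i\mathbf a_i^T=R_j,\qquad\mathbf a_i^T\Gamma^{-1}\mathbf a_i=\tau_i.$$

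Now $AA^T=E+R_1+R_2=\Gamma$, and $A$ has profile $\tau$. Since $R_1\mathbf y_b=0$ and $R_2\mathbf x_a=0$, the columns in $S_1$ are orthogonal to every $\mathbf y_b$, and those in $S_2$ are orthogonal to every $\mathbf x_a$. Together with the form of $\mathbf g_e$, this proves Eqn. 5.18. ∎

For these matrices $A_k=A$, so Bound 1.2 implies

$$\|CC^T-AA^T\|\le2\epsilon.\tag{5.21}$$

*Proof of (a).* Let $N=N_\epsilon(\tau)\le d$ and $s=\lfloor N/2\rfloor$. If $s<10^8k$, the claim follows from $M_\infty\ge k$. Otherwise, Eqn. 2.6 provides $\lambda\in\mathcal L_s$ with $Q_\epsilon(\lambda)\ge s$.

By Eqn. 5.13, at least $(s/300^2-k)/2$ pairs satisfy $\lambda_a\lambda_b>a(300\epsilon)^2$. At most $22k$ of them have an index below 12. Map the others to $(\lfloor a/12\rfloor,\lfloor b/12\rfloor)$. This map is at most 144-to-one, and each image pair $(a,b)$ satisfies

$$\mu_a\mu_b>a(300\epsilon)^2.\tag{5.22}$$

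There are therefore at least $m=\lceil s/10^8\rceil$ image pairs; in particular, $k\ge12$. Apply Lemma 5.3 to a set $\mathcal E$ of $m$ of them.

For fixed $b$, the largest $a$ with $(a,b)\in\mathcal E$ is at least $q_b$. Since $\mu$ is non-increasing, Eqn. 5.22 gives $\mu_a\mu_b>q_b(300\epsilon)^2$ for every $(a,b)\in\mathcal E$. The corresponding entry of $AA^T$ thus exceeds $3\epsilon/\sqrt{l_a}$.

A selection of at most $m/2$ columns misses at least half of the groups entirely. For some $a$ with $l_a\ge1$, it then misses at least $l_a/2$ of the groups $G_{(a,b)}$. The corresponding entries of $CC^T$ are zero, whatever the weights. Hence

$$\|(CC^T-AA^T)\mathbf x_a\|>3\epsilon/\sqrt2>2\epsilon,$$

contrary to Eqn. 5.21. So $M_\infty>m/2\ge10^{-9}N$. ∎

*Proof of (c).* Let $\lambda$ have twelve entries equal to $300\epsilon$ and the rest zero. By Eqn. 5.14 and $t_s\ge3600\epsilon$, it lies in $\mathcal L_s$. Apply Lemma 5.3 with $\mathcal E=\{(1,1)\}$. Then $\mathbf x_1^TAA^T\mathbf y_1=3\epsilon$, so Eqn. 5.21 requires $\mathbf x_1^TCC^T\mathbf y_1\ge\epsilon$.

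Only columns with $i\ge s$ contribute to this entry. Each contributes at most $w_i\|\mathbf a_i\|^2/2\le W\tau_s$. So at least $\epsilon/(W\tau_s)$ columns are needed. ∎

### 5.4 *Proof of Theorem 2.2(b)*

Let $s=\min\{j\ge k:t_j\le1\}$ and $I_0=\{s+1,\dots,d\}$. If $s<8k$, put $p=0$.

If $s\ge8k$, then $t_{s-1}>1$ and $\tau_s\le1/8$, so $t_s>7/8$. Also $\tau_i\le1/4$ for $i>s/2$. Working downward from $s$, divide the indices in $(s/2,s]$ into consecutive non-empty blocks $I_1,\dots,I_{p+1}$, each maximal with total score at most 1. Each of $I_0,\dots,I_p$ then has total score above $3/4$. Since the scores decrease,

$$t_k\ge t_s+\frac{s-k}{\lceil s/2\rceil}\cdot\frac{3p}4\ge\frac78+\frac{7p}6.$$

Together with $t_k>1$, this gives $p+1\le t_k$.

In either case, choose orthonormal vectors $\mathbf e_0,\dots,\mathbf e_p\in\mathbb R^k$, and set $\mathbf v_i=\sqrt{\tau_i}\,\mathbf e_j$ for $i\in I_j$, $j\le p$. Let $T\preceq I$ be the sum of their outer products. Then $\sum_{b>u}\lambda_b(T)\le\Delta_u$ for all $u$. This follows from $t_s\le t_k$ if $p=0$, and from Eqn. 5.14 otherwise.

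The eigenvalues of $I-T$ therefore majorize the remaining scores, which include $\tau_1,\dots,\tau_k$. By F3, we can complete these vectors to a matrix $A=(\mathbf v_1,\dots,\mathbf v_d)$ with $AA^T=I$ and profile $\tau$.

Suppose that $m$ columns with weights at most 1 satisfy Eqn. 2.3. In each of $I_0,\dots,I_p$, the omitted scores total at most $\epsilon$. For $I_0$ this gives $t_{s+m}\le\epsilon$, so $D_\epsilon\le s+m+1$. If $s<8k$, then $m\ge k$ gives $D_\epsilon\le9m$.

If $s\ge8k$, the selected scores in each $I_j$, $j\le p$, total at least $1/2$. Each of them is at most the least score in $I_{j+1}$, which is at most $1/|I_{j+1}|$. Hence $m\ge\frac12\sum_{j\le p}|I_{j+1}|\ge s/4$, and again $D_\epsilon\le9m$. ∎

### 5.5 *Proofs of Corollaries 3.1 and 3.2*

*Upper bound in Corollary 3.1.* Let $\Phi=\sum_i\min(1,\tau_i/\theta)$, so that $\Phi\ge k$. Any $\lambda\in\mathcal L_s$ has $\lambda_{r+1}\le\min(1,t_s/(r+1))$. Use the same $r$ in every term of Eqn. 2.4. The choices $r=k$, $r=0$ and $r=\lfloor t_s/(\epsilon\sqrt k)\rfloor$ give

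$$Q_\epsilon(\lambda)\le\min\big(k^2,\ t_s/\epsilon^2,\ 2\sqrt k\,t_s/\epsilon\big)\le\min(k^2,\,2t_s/\theta).$$

Taking $s=k$ gives $N_\epsilon\le2k^2$. Taking $s=\max(k,\#\{i:\tau_i>\theta\})$ gives $N_\epsilon\le k+2\Phi\le3\Phi$.

*Lower bound in Corollary 3.1.* If $t_k<1$, then $\zeta^2H_\epsilon<1$ and there is nothing to prove. Otherwise let $\kappa=\lfloor t_k\rfloor\ge\zeta k/2$, and let $s$ attain the minimum in Eqn. 2.6. Put

$$t=t_s/2\le\kappa,\qquad\rho=t\max\big(1,1/(\epsilon\sqrt\kappa)\big),\qquad V=t\min\big(\epsilon^{-2},\sqrt\kappa/\epsilon\big).$$

Then $\rho V=t^2/\epsilon^2$ and $V\le\rho\kappa$. If $\rho<1$, then $N_\epsilon\ge k\ge V$.

If $\rho\ge1$, let $p=\min(\kappa,\lceil\rho\rceil)$. Set $\lambda_b=t/p$ for $b\le p$, $\lambda_b=t/\kappa$ for $p<b\le\kappa$, and $\lambda_b=0$ otherwise. These entries are at most 1 and sum to at most $t_s$, so $\lambda\in\mathcal L_s$ by Eqn. 5.14. Separating $r\ge p$ from $r<p$ in Eqn. 2.4 gives

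$$Q_\epsilon(\lambda)\ge\min\big(p\kappa,\ t^2/(p\epsilon^2)\big)\ge\min(\kappa^2,V/2).$$

Thus, in all cases, either $N_\epsilon\ge\zeta^2k^2/4$ or $N_\epsilon\ge V/2\ge\sqrt\zeta\,t_s/(6\theta)$. In the second case, $\Phi\le s+t_s/\theta\le7N_\epsilon/\sqrt\zeta$. Both cases give the claim. ∎

*Proof of Corollary 3.2.* Let $D^*=k(k/\epsilon)^{1/(\alpha-1)}$, so that $k\theta^{-1/\alpha}\le D^*\le d$. Comparing sums with integrals gives

$$t_s\asymp k(k/s)^{\alpha-1}\ \ (k\le s\le d/2),\qquad\Phi\asymp k\theta^{-1/\alpha},\qquad D_{\epsilon/2}=O(D^*).$$

In particular $t_k\asymp k$, so by Corollary 3.1, $N_\epsilon$ has the order of the first term of Eqn. 3.12. Theorem 2.1 gives the upper bound. Theorem 2.2(a) gives the first term of the lower bound, because $M_W\ge M_\infty$.

For the second term, take $s=\lfloor cD^*\rfloor$, with the constant $c\le1/2$ small enough that $t_s\ge3600\epsilon$. For $k$ larger than a constant, we also have $s\ge200k$ and $t_k\ge12$. Theorem 2.2(c) then gives $M_W\ge\epsilon/(W\tau_s)\asymp D^*/W$. The larger of the two lower bounds is at least half of their sum. ∎
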